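# Distributed Graph Filtering with a Bounded Number of Transmissions per Node

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a graph filter is distributed by Chebyshev polynomial approximation, the number of transmissions per node grows without bound as the filter narrows. We show that this growth can be avoided. Let $P$ be any positive semi-definite matrix whose off-diagonal entries are non-positive and supported on the links of the network, such as a multiple of a graph Laplacian. We consider linear protocols that exchange real scalars and are designed offline from $P$. The Tikhonov filter $(I+P)^{-1}$ can be applied with spectral norm error $\epsilon$ while each node broadcasts at most $\log^{2+o(1)}(1/\epsilon)$ numbers, whatever the size, topology, and weights of the network. For the heat kernel, $\log^{3+o(1)}(1/\epsilon)$ numbers suffice and $\Omega(\log(1/\epsilon))$ can be necessary. A bounded multiplier without removable discontinuities has a network-independent cost at every accuracy if and only if it is continuous on $[0,\infty]$. The main tool is a theorem that contracts any weighted graph to one whose Jacobi condition number depends only on the accuracy. These are existence results with very large constants, and they do not control latency.

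## I. Introduction

When the samples of a signal are held by the nodes of a network and cannot be gathered in one place, every processing step is paid for in messages. In a wireless sensor network, the node that transmits the most is also likely to be the first to exhaust its battery. We therefore ask how many numbers each node must transmit in order to filter a signal, and whether that number has to depend on the network at all.

### A. The Network, the Filters, and the Cost of Communication

Let $\mathcal G$ be a finite undirected communication graph with $N$ nodes. Node $v$ holds the component $f_v$ of a signal $f\in\mathbb R^N$. Following Shuman, Vandergheynst, Kressner, and Frossard [1], we consider graph multiplier operators $g(P)$. Node $v$ is to learn $(g(P)f)_v$.

**Definition 1.** A symmetric positive semi-definite matrix $P$ is *admissible* for $\mathcal G$ if, for $u\ne v$, we have $P_{uv}\le0$, with equality whenever $u$ and $v$ are not neighbors.

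The combinatorial Laplacian $\mathcal L$, the normalized Laplacian, and the K-scaling matrix used in [1] are admissible for any positive edge weights. So are their positive multiples.

**Definition 2.** A *protocol* is a finite sequence of transmissions. In each one, a node broadcasts to its neighbors one linear combination of its input and the numbers it has received. Each node finally outputs such a combination. The schedule and coefficients may depend on $\mathcal G$ and $P$, but not on $f$. The *load* is the largest number of broadcasts made by any one node.

Let $\Lambda(g,\epsilon)$ be the least number such that, for **every** finite graph and **every** admissible $P$, some protocol with at most that load applies a matrix $\tilde\Psi$ with $\|\tilde\Psi-g(P)\|\le\epsilon$. It may be infinite. Throughout, $\|\cdot\|$ is the spectral or Euclidean norm, and $X\approx_\eta Y$ means $\mathrm e^{-\eta}Y\preceq X\preceq\mathrm e^{\eta}Y$. Implied constants are absolute unless we say otherwise.

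### B. Distributed Filtering at Large Scales

The order $K$ Chebyshev method of [1] is a protocol with load $K$. Tikhonov denoising and smoothing apply $(I+t\mathcal L)^{-1}$ and $\mathrm e^{-t\mathcal L}$. For these filters, $K$ must grow like $\sqrt{t\lambda_{\max}}$ even at a fixed accuracy. If sensors are deployed more densely while the physical smoothing length stays fixed, $t\lambda_{\max}$ grows like a power of $N$.

For signals on the line, decimation makes the cost per sample of a lowpass filter essentially independent of its bandwidth [3]. The analogous statement for networks is that $\Lambda(g,\epsilon)$ is finite. No bound on the spectrum of $P$ appears in its definition, so it covers all scales $t$.

### C. Related Work

Chebyshev expansions are used for graph wavelets in [2] and distributed in [1]. Autoregressive and edge-variant filters [4], [5] enlarge the design space, but every node still transmits in every round. Their load is therefore at least the distance over which the filter acts.

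Pilavcı et al. [6] estimate the Tikhonov filter by averaging the signal over the trees of random spanning forests. Their variance formula gives a randomized protocol with load $O(1/\epsilon^2)$ and mean square error $\epsilon^2\|f\|^2$ for each fixed signal. The distributed Laplacian solvers of [7], [8] work on graph minors and incur overheads of $N^{o(1)}$. Unlike us, they account for setup and latency. We know of no earlier bound that is independent of the network and the scale and either holds in spectral norm or is polylogarithmic in $1/\epsilon$.

Li and Schild [9] approximate a Schur complement on $k$ terminals by a reweighted minor with $O(k\log k/\epsilon^2)$ edges. They balance contractions against weight changes so that the inverse Laplacian is preserved in expectation; see also [10]. We borrow that idea, but control the conditioning of the minor instead of its size. Spectral coarsening is also studied in [11], and in [12] for clusters whose internal weights tend to infinity.

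Our multilevel scheme follows the approximate inverse chains of [13]. The solution of the Kadison–Singer problem [14] and its extensions [15], [16] keep our estimates independent of $N$.

### D. Main Contributions

For admissible matrices and the protocols of Definition 2, our contributions are to

1. prove that every weighted graph has an accurate contraction whose Jacobi condition number depends only on the accuracy (Theorem 1);
2. apply the Tikhonov filter on every network with load $\log^{2+o(1)}(1/\epsilon)$ (Theorem 2);
3. determine, up to removable discontinuities, which bounded multipliers have a network-independent load (Theorem 3); and
4. determine the worst-case load of the heat kernel up to the power of $\log(1/\epsilon)$ (Corollary 1 and Proposition 4).

Section II presents the coarsening theorem, and Section III turns it into a protocol. Section IV treats other multipliers and lower bounds. Section V concludes, and the proofs are collected in the Appendix.

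## II. Coarsening a Network

In this section, we show that every network can be decimated, provided that its edges are weakened as its nodes are merged.

### A. Networks with Terminals

A *terminal network* is a finite connected loopless multigraph with weights $w_e>0$, whose vertices are split into nonempty sets of *terminals* $C$ and *interior* vertices. Let $d_v$ be the weighted degree of $v$, and set

$$
E(x)=\sum_{e=uv}w_e(x_u-x_v)^2,\qquad
\Sigma(f)=\min_{x|_C=f}E(x),\qquad
\kappa=\max_{x\ne0,\ x|_C=0}\frac{\sum_v d_vx_v^2}{E(x)}.
$$

The form $\Sigma$ is the Schur complement on the terminals. The number $\kappa$ bounds, up to a factor of two, the condition number of the diagonally scaled interior system. It therefore governs the convergence of Jacobi's method.

**Definition 3.** An edge is *interior* if both its ends are. A *coarsening* contracts some interior edges, discards the resulting loops, and lowers the weights of some remaining interior edges, keeping them positive.

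The interior vertices of a coarsening are connected clusters of the original ones. A coarsening of a coarsening is again a coarsening.

### B. The Coarsening Theorem

**Theorem 1.** *There is an absolute constant $a\ge1$ with the following property. For every $0<\eta\le1/2$, every terminal network has a coarsening with*

$$\Sigma'\approx_\eta\Sigma\qquad\text{and}\qquad\kappa'\le\eta^{-a}.$$

The proof is in the Appendix. It repeats a step in which most of the edge weight is lowered by a factor $1-q$, which lowers $\kappa$. A sparse set of edges is then contracted to restore $\Sigma$. The error of a step is polynomially smaller in $\kappa$ than its progress, so the errors are summable however large $\kappa$ is initially.

### C. Coarsening a Graph Filter

Fix a partition of $\mathcal G$ into connected clusters. A *cluster system* is a positive definite matrix $A=L+G$ indexed by the clusters. Here $G\succeq0$ is diagonal, and $L$ is the Laplacian of a connected weighted multigraph whose edges are links of $\mathcal G$ between the corresponding clusters. With $D$ the diagonal of $A$, we put $\kappa(A)=\lambda_{\max}(A^{-1}D)$. Note that $A\preceq2D$.

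The diagonal blocks of a reducible $P$ can be treated separately, so we assume that $P$ is irreducible.

**Proposition 1.** *Let $P$ be admissible and irreducible, and let $0<\eta\le1/2$. There are a partition into connected clusters with membership matrix $J$, a positive diagonal matrix $\Phi$, and a cluster system $A$ with $\kappa(A)\le\eta^{-a}$, such that $\hat R=\Phi JA^{-1}J^{T}\Phi$ satisfies*

$$0\preceq\hat R\preceq I,\qquad\|\hat R-(I+P)^{-1}\|\le2\eta .$$

## III. Distributed Computation of the Tikhonov Filter

### A. Computing on Clusters

We store a vector indexed by clusters by giving each node the entry of its own cluster. Diagonal scalings and products with a membership matrix then need no communication.

A sum over each cluster has load two: partial sums go up a spanning tree of the cluster, and the total comes back down. This implements the transpose of a membership matrix, also between nested partitions, where one node represents each smaller cluster. A product with a cluster system has load three, because each node first broadcasts its entry to its neighbors.

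Proposition 1 and Jacobi's method thus already give a load polynomial in $1/\epsilon$. To make it polylogarithmic, we use Theorem 1 again.

### B. A Multilevel Preconditioner

**Proposition 2.** *Let $A$ be a cluster system with $\kappa(A)\le\kappa$, where $\kappa\ge16$, and let $0<\epsilon\le1/2$. Some protocol with load*

$$O\big(\log\kappa\,(\log\log\kappa)^3\log(1/\epsilon)\big)$$

*applies a symmetric matrix $X$ with $(1-\epsilon)A^{-1}\preceq X\preceq A^{-1}$.*

The protocol uses nested partitions and cluster systems $A=A_0,A_1,\dots,A_s$, with $s=\lceil\log_2\kappa\rceil$. It iterates the preconditioner $Z_0$ defined by

$$Z_j=X_j+(I-X_jA_j)\big(M_j^{-1}+J_jZ_{j+1}J_j^T\big)(I-A_jX_j).\tag{1}$$

Here $J_j$ is the membership matrix between consecutive partitions, and $M_j$ is a small multiple of the diagonal of $A_j$. The matrices $X_j$ and $Z_s$ approximate $(A_j+M_j)^{-1}$ and $A_s^{-1}$. These systems are much better conditioned and are solved recursively. The details are in the Appendix.

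### C. The Protocol

**Algorithm 1: Distributed Tikhonov filtering**

*Inputs at node $v$:* $f_v$, its neighbors in the cluster trees, and its precomputed coefficients.

1. Compute $b=J^T\Phi f$ by a cluster sum, and set $x=0$.
2. Repeat $O(\log(1/\epsilon))$ times: $x\leftarrow x+\mathrm e^{-1}Z_0(b-Ax)$.
3. Output $(\Phi Jx)_v$.

For $x\ge16$, write $\omega(x)=\log^2x\,(\log\log x)^3$.

**Theorem 2.** *For every finite graph, every admissible $P$, and $0<\epsilon\le1/16$, some protocol with load $O(\omega(1/\epsilon))$ applies a symmetric matrix $\tilde R$ with*

$$0\preceq\tilde R\preceq I,\qquad\|\tilde R-(I+P)^{-1}\|\le\epsilon .$$

*Proof.* Use Proposition 1 with $\eta=\epsilon/4$, and Proposition 2 with accuracy $\epsilon/2$. Then $\tilde R=\Phi JXJ^T\Phi$ lies between $(1-\epsilon/2)\hat R$ and $\hat R$. ∎

No node acts as a fusion center. Each performs $O(\omega(1/\epsilon))$ arithmetic operations per incident link.

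## IV. Other Graph Multiplier Operators

### A. Chebyshev Approximation in the Resolvent

We can now run the recurrence of [1] with $\tilde R$ in place of $P$. Approximating a matrix function by a polynomial in a resolvent is a standard device in centralized computation [17], [18].

**Proposition 3.** *Let $|g|\le1$ and $0<\epsilon\le1/16$. Suppose that, for some $b>0$, a polynomial $p$ of degree at most $K\ge1$ satisfies*

$$\big|g(\lambda)-p\big((1+b\lambda)^{-1}\big)\big|\le\epsilon/2\qquad\text{for all }\lambda\ge0.$$

*Then $\Lambda(g,\epsilon)=O(K\,\omega(K/\epsilon))$. Multipliers with the same $b$ and $K$ can share all their transmissions.*

### B. Illustrative Applications

**Corollary 1.** *As $\epsilon\to0$, the load $\Lambda(g,\epsilon)$ is at most $\log^{3+o(1)}(1/\epsilon)$ for $g(\lambda)=\mathrm e^{-\lambda}$, and for $g(\lambda)=(1+\lambda^r)^{-1}$ with $r$ a fixed positive integer.*

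*Proof.* By [17], a polynomial of degree at most $K$ in $(1+\lambda/K)^{-1}$ approximates $\mathrm e^{-\lambda}$ on $[0,\infty)$ within $O(K2^{-K})$. With $z=(1+\lambda)^{-1}$, the second multiplier is $z^r/(z^r+(1-z)^r)$, which is analytic near $[0,1]$. In both cases Proposition 3 applies with $K=O(\log(1/\epsilon))$, where the constant may depend on $r$. ∎

This covers smoothing, denoising, and the score of each class in semi-supervised classification with penalty $P^r$, uniformly in the regularization parameter.

The wavelet multipliers of [2] are continuous and vanish at infinity. By Theorem 3 below, each band of such a transform has a load depending only on the shape of the multiplier and the accuracy per band. The coarsest band obeys the same bound as the finest.

### C. Lower Bounds

**Theorem 3.** *Let $g:[0,\infty)\to\mathbb R$ be bounded.*

*(a) If $g$ is continuous and has a limit at infinity, then $\Lambda(g,\epsilon)<\infty$ for every $\epsilon>0$.*

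*(b) If $\Lambda(g,\epsilon)<\infty$ for every $\epsilon>0$, then $\lim_{\lambda\to\lambda_*,\,\lambda\ne\lambda_*}g(\lambda)$ exists for every $\lambda_*\in[0,\infty]$.*

Thus, for multipliers without removable discontinuities, the condition in (a) is necessary and sufficient. For example, the ideal lowpass filter has no network-independent load. The dependence on $\epsilon$ cannot be removed either.

**Proposition 4.** *For $g(\lambda)=\mathrm e^{-\lambda}$, we have $\Lambda(g,\epsilon)=\Omega(\log(1/\epsilon))$ as $\epsilon\to0$. This holds already for multiples of the Laplacians of unweighted paths.*

## V. Concluding Remarks

For admissible matrices and linear protocols designed offline, the main points are as follows.

- The communication needed for a multiplier that is continuous on $[0,\infty]$ is bounded in terms of its shape and the accuracy. Neither its scale nor the network enters.
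- The reason is structural. At any scale, a network has an accurate and well-conditioned coarsening on connected clusters.
- The constants are far too large for practical use: our exponent $a$ exceeds $10^4$. We do not analyze rounding errors or the design time, although algorithmic versions of the Kadison–Singer theorem are now available [21], [22].
- A cluster sum takes a number of rounds proportional to the depth of the cluster tree, which we do not control. It remains open whether a bounded load is compatible with the latency of the Chebyshev method, and whether the sign condition on $P$ is needed.

## VI. Appendix

We use the following published results.

**(F1)** [15, Theorem 1.4] Let $\xi_i$ be independent real random variables with finite supports, and let $u_i$ be vectors. Some outcome satisfies

$$\Big\|\sum_i(\xi_i-\mathbb E\xi_i)u_iu_i^T\Big\|\le4\Big\|\sum_i\operatorname{Var}(\xi_i)(u_iu_i^T)^2\Big\|^{1/2}.$$

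**(F2)** [14, Section 6] For $0<\alpha<1$, the indices of a symmetric matrix $Y$ with zero diagonal can be partitioned into $O(\alpha^{-4})$ classes whose principal submatrices have norm at most $\alpha\|Y\|$.

**(F3)** (Cohen, Brändén, Bownik; see [16, Theorem 1.1]) Let $X_i\succeq0$ be independent random matrices with finite supports, with $\sum_i\mathbb EX_i\preceq I$ and $\mathbb E\operatorname{tr}X_i\le\delta$. Some outcome has $\|\sum_iX_i\|\le(1+\sqrt\delta)^2$.

**(F4)** [19], [20, Chapters 4 and 10] Choose a spanning tree of a connected weighted graph with probability proportional to the product of its weights. It contains $e$ with probability $w_er_e$, where $r_e$ is the effective resistance across $e$. The trees of a graph and of a connected subgraph can be coupled so that every edge of the subgraph that lies in the first tree also lies in the second.

### A. Selecting Edges to Contract

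**Lemma 1.** *Let $H_i\succeq0$ satisfy $\operatorname{tr}H_i\le\delta\le1$ and $H=\sum_iH_i\preceq I$. For $0<\theta<1$, some index set $S$ has $\|\sum_{i\in S}H_i-\theta H\|\le5\sqrt\delta$.*

*Proof.* Let $X_i=\theta^{-1}H_i\oplus0$ with probability $\theta$, and $X_i=0\oplus(1-\theta)^{-1}H_i$ otherwise. Add deterministic positive semi-definite matrices of trace at most $2\delta$ that sum to $(I-H)\oplus(I-H)$. Apply (F3), and let $S$ be the set of indices with the first outcome. Since $(1+\sqrt{2\delta})^2\le1+5\sqrt\delta$, the two blocks bound $\sum_SH_i-\theta H$ from above and from below. ∎

Contraction acts on the span of the chosen edges, not on their sum. We therefore need a sample that is both representative and nearly orthonormal.

**Lemma 2.** *Let $n$ be a sufficiently large integer, $q=n^{-362}$, and $\delta=n^{-780}$. Let $y_e$ be finitely many unit vectors, and let $p_e\ge0$ satisfy $F=\sum_ep_ey_ey_e^T\preceq I$. Let $Q$ be an orthogonal projection with $\|Qy_e\|^2\le\delta$ for all $e$. Then the orthogonal projection $\Pi$ onto the span of some of the $y_e$ satisfies*

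$$\|Q(\Pi-qF)Q\|\le13q/n .$$

*Proof.* Put $m=n^{13}$ and $\rho=m^{-28}$, so that $q=n^2\rho$ and $\delta=m^{-60}$.

*Step 1: nearly orthonormal classes.* Round each $n^2p_e$ to an adjacent integer without bias. The variance is at most $n^2p_e$. By (F1), there is a multiset $T$ of indices with

$$\Big\|\sum_{e\in T}y_ey_e^T-n^2F\Big\|\le4n,\qquad\text{and hence}\qquad\sum_{e\in T}y_ey_e^T\preceq2n^2I.\tag{2}$$

Apply (F2), with $\alpha=1/(2n^3)$, to the Gram matrix of $T$ minus the identity. This splits $T$ into classes $T_1,\dots,T_m$, possibly empty, whose Gram matrices are within $1/n$ of the identity. In particular, $\sum_{T_i}y_ey_e^T\preceq2I$. Define

$$V_e=Qy_ey_e^TQ,\qquad W_e=\frac1{2n^2}\sum_{f\in T}\langle y_e,y_f\rangle^2V_f .$$

Both have trace at most $\delta$. Moreover, $\sum_{T_i}V_e\preceq2I$ and $\sum_{T_i}W_e\preceq n^{-2}\sum_TV_f\preceq2I$.

*Step 2: sampling the classes in turn.* We construct sets $S_i\subseteq T_i$. Let $Y_i$ have the columns $y_e$ for $e\in S_i$, and let $Y_{<i}=[Y_1,\dots,Y_{i-1}]$. We require

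$$\Big\|\sum_{S_i}V_e-\rho\sum_{T_i}V_e\Big\|\le\frac\rho m,\qquad
\sum_{S_i}W_e\preceq3m^5\rho I,\qquad
\|Y_{<i}^TY_i\|\le m^{-2}.\tag{3}$$

Suppose (3) holds for the earlier classes. The Gram matrix of $Y_{<i}$ is then within $1/n+1/m\le2/n$ of the identity. For $f\in T_i$, put $z_f=Y_{<i}^Ty_f$. We have $\sum_{T_i}z_fz_f^T\preceq4I$ and

$$\sum_{f\in T_i}\|z_f\|^2V_f\preceq2n^2\sum_{j<i}\sum_{e\in S_j}W_e\preceq6n^2m^6\rho I\preceq m^{-21}I.$$

Discard the $f$ with $\|z_f\|^2>m^{-14}$. Their matrices $V_f$ sum to at most $m^{-7}I$.

Apply Lemma 1, with $\theta=m^{-5}$, to the remaining matrices $\frac14z_fz_f^T\oplus\frac12V_f$. Their traces are at most $m^{-14}$. We obtain $T'\subseteq T_i$ with

$$\sum_{T'}z_fz_f^T\preceq(4m^{-5}+20m^{-7})I\preceq m^{-4}I,\qquad
\Big\|\sum_{T'}V_f-m^{-5}\sum_{T_i}V_f\Big\|\le11m^{-7}.$$

The first inequality gives the third condition of (3) for every subset of $T'$.

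Next apply Lemma 1, with $\theta=m^5\rho$, to $\frac12V_f\oplus\frac12W_f$ for $f\in T'$, and call the result $S_i$. The first quantity in (3) is at most $10m^{-30}+11m^{-2}\rho\le\rho/m$. The second is at most $(2m^5\rho+10m^{-30})I$. Thus (3) holds.

*Step 3: passing to the span.* Let $S=\bigcup_iS_i$ and $B=\sum_Sy_ey_e^T$. By (2) and (3),

$$\|Q(B-qF)Q\|\le\rho+4n\rho\le5q/n.$$

In particular, $\|QBQ\|\le2q$. The Gram matrix of $S$ is within $2/n$ of the identity, so the projection $\Pi$ onto its span satisfies $-\frac4nB\preceq\Pi-B\preceq\frac4nB$. This adds at most $8q/n$ to the error. ∎

### B. The Effect of Grounding on Effective Resistances

The next lemma is a weighted, finite counterpart of the agreement of free and wired spanning forests on amenable Cayley graphs [20, Chapter 10]. We write $b_e$ for the signed incidence vector of $e$.

**Lemma 3.** *Consider a connected multigraph with Laplacian $L$ and total edge weight $W$. Let $M$ be a positive diagonal matrix with trace $\mu$. Put $r_e=b_e^TL^+b_e$ and $r_e^M=b_e^T(L+M)^{-1}b_e$. Then*

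$$\sum_ew_e^2(r_e-r_e^M)\le2\sqrt{W\mu},\tag{4}$$

*and for $0<\gamma\le1$,*

$$\sum_ew_e\Big(1-\frac{r_e^M}{r_e}\Big)\le3\gamma W+3\gamma^{-5}\mu .\tag{5}$$

*Proof.* Assume $W>0$. Join a new root to each vertex $v$ with weight $M_{vv}$. Let $\mathsf F$ consist of the old edges in a random spanning tree of the enlarged graph. A forest $F$ has probability $\pi(F)$ proportional to $\prod_{e\in F}w_e\prod_U\mu(U)$, where $U$ runs over its components and $\mu(U)=\sum_{v\in U}M_{vv}$.

By (F4), we can couple $\mathsf F$ with a random spanning tree $\mathsf T$ of the original graph so that $\mathsf F\subseteq\mathsf T$. The left side of (4) is then the expected weight of $\mathsf T\setminus\mathsf F$.

Fix $\alpha>0$. Call an edge between distinct components $U,U'$ of $F$ *heavy* if $\alpha w_e>\min\{\mu(U),\mu(U')\}$. The edges of $\mathsf T\setminus\mathsf F$ form a tree on the components of $\mathsf F$. Root this tree and charge each edge to its child component. The edges that are not heavy then have total weight at most $\mu/\alpha$.

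For a heavy edge,

$$w_e\,\pi(F)=\frac{\mu(U)\mu(U')}{\mu(U)+\mu(U')}\,\pi(F\cup e)\le\alpha w_e\,\pi(F\cup e).$$

Summing over such pairs $(F,e)$ bounds the expected weight of all heavy edges by $\alpha\sum_ew_e\Pr(e\in\mathsf F)\le\alpha W$. The choice $\alpha=\sqrt{\mu/W}$ proves (4).

For (5), add a parallel copy of each edge $e$, with weight $\gamma/r_e$, independently with probability $w_er_e$. Mark the quantities of the new graph with a star. Then $\mathbb EW^*=(1+\gamma)W$ and $r_e^{*M}\le r_e^M$.

Since $b_eb_e^T\preceq r_eL$, conditioning on the presence of the copy of $e$ gives $\mathbb EL^*\preceq(1+2\gamma)L$. Use $r_e^*\ge2b_e^Tx-x^TL^*x$ with $x=L^+b_e$. It follows that $\mathbb Er_e^*\ge(1-2\gamma)r_e$ under the same conditioning.

Apply (4) to the new graph. All its terms are non-negative, so we may keep only those of the copies. Taking expectations gives

$$\gamma^2\sum_ew_e\Big(1-2\gamma-\frac{r_e^M}{r_e}\Big)\le2\sqrt{(1+\gamma)W\mu}\le3\sqrt{W\mu}.$$

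Finally, $3\gamma^{-2}\sqrt{W\mu}\le\gamma W+\frac94\gamma^{-5}\mu$. ∎

### C. Proof of Theorem 1

**Lemma 4.** *Let $n$ be a sufficiently large integer and $q=n^{-362}$. Every terminal network with $\kappa\ge n^{10000}$ has a coarsening with*

$$\kappa'\le(1-q/4)\kappa,\qquad\Sigma'\approx_{28q/n}\Sigma.$$

*Proof.* Put $\delta=n^{-780}$, $\gamma=\delta/100$, and $\sigma=\gamma^6/2$. For large $n$,

$$\kappa\ge\max\{128/\sigma^2,\ 16/(q\sigma)\}.\tag{6}$$

Let $A$ be the interior principal submatrix of the Laplacian, and let $D$ be its diagonal. Let $r_e$ be the effective resistance in the whole network. For an interior edge, define

$$r_e^\sigma=b_e^T(A+\sigma D)^{-1}b_e,\qquad\Delta_e=1-r_e^\sigma/r_e\ge0.$$

Call an edge *free* if it is interior and $\Delta_e\le\delta/2$, and *fixed* otherwise. Let $d_v^\#$ be the weight of the fixed edges at an interior vertex $v$, and put $D^\#=\operatorname{diag}(d_v^\#)$.

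*Step 1: the fixed edges carry little weight at low frequencies.* Let $X$ be a set of interior vertices. Write $d(X)=\sum_{v\in X}d_v$, define $d^\#(X)$ likewise, and let $w(\partial X)$ be the weight of the edges leaving $X$.

Apply (5) to each component $X_0$ of the subgraph induced by $X$. Take $L+M$ to be the principal submatrix of $A+\sigma D$ on $X_0$, so that $\mu=w(\partial X_0)+\sigma d(X_0)$ and $W\le d(X_0)/2$. Resistances in $X_0$ are at least $r_e$. Also $r_e^M\le r_e^\sigma$, by restricting the support of $x$ in

$$r_e^\sigma=\max_x\{2b_e^Tx-x^T(A+\sigma D)x\}.$$

Summing over the components gives

$$\sum_{e\subseteq X}w_e\Delta_e\le3\gamma\,d(X)+3\gamma^{-5}w(\partial X).$$

Therefore

$$d^\#(X)\le w(\partial X)+\frac4\delta\sum_{e\subseteq X}w_e\Delta_e\le\frac18d(X)+\frac1\sigma w(\partial X).$$

Let $x$ vanish on $C$, and integrate this inequality over the level sets $X=\{v:x_v^2>\theta\}$. The Cauchy–Schwarz inequality gives

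$$\sum_{e=uv}w_e|x_u^2-x_v^2|\le\big(2E(x)\,x^TDx\big)^{1/2}.$$

By the definition of $\kappa$ and (6),

$$x^TD^\#x\le\Big(\frac\kappa8+\frac{\sqrt{2\kappa}}\sigma\Big)E(x)\le\frac\kappa4E(x).\tag{7}$$

*Step 2: the subspace to preserve.* Let $\mathcal H$ be the space of functions on all vertices modulo constants, with squared norm $E$. In Steps 2–4, transposes of the $y_e$ and projections refer to this inner product. Define unit vectors $y_e$ by $x_u-x_v=\sqrt{r_e}\langle x,y_e\rangle$, and put $p_e=w_er_e$. Then $\sum_ep_ey_ey_e^T=I$.

Choose a $D$-orthonormal eigenbasis $A\psi_j=\lambda_jD\psi_j$, extended by zero on $C$. The space $\mathcal H$ is the orthogonal sum of three subspaces:

- $\mathcal H_{\rm harm}$, the functions harmonic at every interior vertex;
- $\mathcal H_{\rm low}$, spanned by the $\psi_j$ with $\lambda_j\le\sigma$; and
- $\mathcal H_{\rm high}$, spanned by the remaining $\psi_j$.

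Let $Q$ project onto $\mathcal H_{\rm harm}\oplus\mathcal H_{\rm low}$. For an interior edge, let $h_e\ge0$ be $r_e$ times the squared norm of the harmonic part of $y_e$. Then

$$r_e\|Qy_e\|^2=h_e+\sum_{\lambda_j\le\sigma}\frac{(b_e^T\psi_j)^2}{\lambda_j},\qquad
r_e-r_e^\sigma=h_e+\sum_j\frac{(b_e^T\psi_j)^2}{\lambda_j}\cdot\frac\sigma{\lambda_j+\sigma}.$$

Hence $\|Qy_e\|^2\le2\Delta_e\le\delta$ for every free edge.

*Step 3: the coarsening.* Apply Lemma 2 to the free edges, with $F=\sum_{e\text{ free}}p_ey_ey_e^T$. Contract the selected edges, and multiply the weights of the remaining free edges by $1-q$.

Functions on the new network, modulo constants, form the range of $\bar\Pi=I-\Pi$. Their energy is $E'(x)=\langle x,(I-qF)x\rangle$, which is at least $E(x)/2$. The inverse of this form on the range of $\bar\Pi$, extended by zero, is

$$\Gamma=\bar\Pi+q\,\bar\Pi F\bar\Pi+q^2(\bar\Pi F\bar\Pi)^2+\cdots.$$

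Lemma 2 gives $\|\Pi Q\|^2\le2q$, and so $\|Q(\bar\Pi F\bar\Pi-F)Q\|\le3\sqrt q$. Consequently,

$$\|Q\Gamma Q-Q\|\le13q/n+3q^{3/2}+2q^2\le\beta:=14q/n .$$

For $u$ in the range of $Q$, the minimum of $E'(x)$ over $x\in\operatorname{ran}\bar\Pi$ with $Qx=u$ equals $\langle u,(Q\Gamma Q)^{-1}u\rangle$. Thus

$$\frac{E(u)}{1+\beta}\le\min_{x\in\operatorname{ran}\bar\Pi,\ Qx=u}E'(x)\le\frac{E(u)}{1-\beta}.\tag{8}$$

Prescribing terminal values modulo constants is the same as prescribing the harmonic part of $x$. Minimizing (8) over the $\mathcal H_{\rm low}$ part of $u$ therefore gives $\Sigma'\approx_{2\beta}\Sigma$.

*Step 4: the new condition number.* Let $x$ vanish on $C$ and be constant on the new clusters. Write $x=x_{\rm low}+x_{\rm high}$, so that $Qx=x_{\rm low}$. The two parts are $D$-orthogonal. By (8),

$$x^TDx\le\kappa E(x_{\rm low})+\sigma^{-1}E(x_{\rm high})\le\big((1+\beta)\kappa+2/\sigma\big)E'(x).$$

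The new degrees satisfy $\sum_Ud'_Ux_U^2\le(1-q)x^TDx+q\,x^TD^\#x$, because discarding loops only lowers them. Using (7), $\beta\le q/8$, and (6), we obtain

$$\kappa'\le\kappa\Big(1-q+\beta+\frac2{\sigma\kappa}+\frac q2\Big)\le(1-q/4)\kappa .\qquad∎$$

*Proof of Theorem 1.* Put $c=10^{-4}$ and $\kappa_*=\eta^{-a}$. While the current value $\kappa_i$ exceeds $\kappa_*$, apply Lemma 4 with $n_i=\lfloor\kappa_i^c\rfloor$. If $a$ is large enough, so is every $n_i$. Each step lowers $\kappa$ by at least $q_i\kappa_i/4\ge1/4$, so the process terminates.

Step $i$ has error at most $56q_i\kappa_i^{-c}$. The intervals $\big((1-q_i/4)\kappa_i,\ \kappa_i\big]$ are disjoint and lie above $\kappa_*/2$. The integral of $x^{-1-c}$ over the $i$th interval is at least $q_i\kappa_i^{-c}/4$. The total error is therefore at most

$$224\int_{\kappa_*/2}^\infty x^{-1-c}\,dx=O(\eta^{ac}).$$

For a sufficiently large absolute constant $a$, this is at most $\eta$ for all $\eta\le1/2$. ∎

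### D. Proofs of the Upper Bounds

*Proof of Proposition 1.* By the Perron–Frobenius theorem, the least eigenvalue $\lambda_0\ge0$ of $P$ has a positive eigenvector $\phi$. Put $\Phi=\operatorname{diag}(\phi)$ and $M=(1+\lambda_0)\Phi^2$. The matrix $L=\Phi(P-\lambda_0I)\Phi$ is the Laplacian of a connected weighted spanning subgraph of $\mathcal G$, and

$$(I+P)^{-1}=\Phi(L+M)^{-1}\Phi.$$

Attach to each node $v$ its own terminal, by an edge of weight $M_{vv}$. The matrix of $\Sigma$ is $M-M(L+M)^{-1}M\preceq M$. After applying Theorem 1, it becomes $M-MJA^{-1}J^TM$, where $A=L'+J^TMJ$ and $\kappa(A)=\kappa'$. Thus

$$\big\|M^{1/2}\big(JA^{-1}J^T-(L+M)^{-1}\big)M^{1/2}\big\|\le\mathrm e^\eta-1\le2\eta .$$

The error bound follows from $\Phi^2\preceq M$. The bound $\hat R\preceq I$ follows from $J^T\Phi^2J\preceq A$. ∎

*Proof of Proposition 2.* Let $\ell(\kappa)$ be the least load that suffices, for every cluster system with $\kappa(A)\le\kappa$, to apply a symmetric $Z\approx_1A^{-1}$.

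Given such a $Z$, take $k$ steps of $x\leftarrow x+\mathrm e^{-1}Z(b-Ax)$ from zero. They apply a symmetric $X$ with

$$A^{1/2}XA^{1/2}=I-\big(I-\mathrm e^{-1}A^{1/2}ZA^{1/2}\big)^k.$$

Hence $(1-\epsilon)A^{-1}\preceq X\preceq A^{-1}$ can be achieved with load $O((\ell(\kappa)+1)\log(1/\epsilon))$. The same iteration with $D^{-1}/2$ in place of $\mathrm e^{-1}Z$ shows that $\ell(\kappa)=O(\kappa)$. It remains to improve this bound. Set

$$s=\lceil\log_2\kappa\rceil,\qquad\eta=\frac1{4s},\qquad\kappa_*=\eta^{-a},\qquad\sigma=\frac1{4\kappa_*}.$$

*One level.* Given $A=L+G$, put $M=\sigma D$. Form a terminal network whose interior is the graph of $L$. Join each cluster $v$ to a common terminal with weight $G_{vv}$, when this is positive, and to its own terminal with weight $M_{vv}$.

Theorem 1 gives a coarser partition, with membership matrix $J$, and a cluster system $A'=L'+J^TGJ$ with diagonal $D'$. Set the common terminal to zero. By the Woodbury identity, the matrices of $\Sigma$ and $\Sigma'$ are then the inverses of

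$$\Gamma=M^{-1}+A^{-1}\qquad\text{and}\qquad\Gamma'=M^{-1}+JA'^{-1}J^T.$$

The theorem therefore yields $\Gamma'\approx_\eta\Gamma$ and $D'\preceq\kappa_*(A'+J^TMJ)$.

Since $\Gamma\preceq(1+\sigma\kappa(A))M^{-1}$, we have $JA'^{-1}J^T\preceq2(1+\sigma\kappa(A))M^{-1}$. Equivalently, $J^TMJ\preceq2(1+\sigma\kappa(A))A'$. Hence

$$\kappa(A')\le3\kappa_*+\kappa(A)/2.\tag{9}$$

The cluster system $B=A+M$ has $\kappa(B)\le5\kappa_*$, and direct multiplication gives

$$A^{-1}=B^{-1}+(I-B^{-1}A)\,\Gamma\,(I-AB^{-1}).\tag{10}$$

Replace $B^{-1}$ in (10) by a symmetric $X$ with $(1-\xi)B^{-1}\preceq X\preceq B^{-1}$, where $\xi=\eta\sigma/14$. The matrices $A^{1/2}XA^{1/2}$ and $A^{1/2}B^{-1}A^{1/2}$ lie between $0$ and $I$ and differ by at most $\xi$. Also $\|A^{1/2}\Gamma A^{1/2}\|\le3/\sigma$. After conjugation by $A^{1/2}$, the replacement changes (10) by at most $\xi+6\xi/\sigma\le\eta/2$. The result is thus $\approx_\eta A^{-1}$.

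If $Z'\approx_\theta A'^{-1}$, we may further replace $\Gamma$ by $M^{-1}+JZ'J^T\approx_{\theta+\eta}\Gamma$. This gives the operator (1), and shows that it is $\approx_{\theta+2\eta}A^{-1}$.

*All levels.* Repeat the construction $s$ times. By (9), $\kappa(A_s)\le7\kappa_*$. Choose $Z_s\approx_{1/2}A_s^{-1}$. Then $Z_0\approx_1A^{-1}$.

Each level calls the next level once. It also uses three applications of $X_j$ and $O(1)$ cluster operations. Since $\log(1/\xi)=O(\log2s)$,

$$\ell(\kappa)=O\Big(s\log(2s)\,\big[\ell\big(7(4s)^a\big)+1\big]\Big).$$

Inserting $\ell(\kappa)=O(\kappa)$ on the right gives $\ell(\kappa)=O(s^{a+2})$. Inserting that bound gives $\ell(\kappa)=O(s\log^{a+3}(2s))$. A third insertion gives $\ell(\kappa)=O(s\log^3(2s))$. ∎

*Proof of Proposition 3.* Write $p(z)=\sum_{k=0}^Kc_kT_k(2z-1)$, with $T_k$ the Chebyshev polynomials. Since $|p|\le2$ on $[0,1]$, we have $|c_k|\le4$. Apply Theorem 2 to $bP$ with accuracy $\xi=\epsilon/(16K^3)$. The Chebyshev recurrence computes all the vectors $T_k(2\tilde R-I)f$ with $K$ applications of $\tilde R$, and these do not depend on the $c_k$.

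For symmetric $X,Y$ of norm at most one and $k\ge1$, the recurrence gives

$$T_k(X)-T_k(Y)=U_{k-1}(X)(X-Y)+2\sum_{j=1}^{k-1}U_{k-1-j}(X)(X-Y)T_j(Y).$$

Here the Chebyshev polynomials of the second kind satisfy $\|U_j(X)\|\le j+1$. The difference thus has norm at most $k^2\|X-Y\|$. It follows that $\|p(\tilde R)-p((I+bP)^{-1})\|\le8K^3\xi=\epsilon/2$. ∎

*Proof of Theorem 3(a).* Rescale so that $|g|\le1$. The function $z\mapsto g((1-z)/z)$ extends continuously to $[0,1]$. The Weierstrass theorem and Proposition 3 now apply. ∎

### E. Proofs of the Lower Bounds

We use the standard cut argument. Split a path at one link, and set the inputs on the right to zero. Everything computed on the right is then a linear function of the broadcasts of the left endpoint of that link. The corresponding off-diagonal block of $\tilde\Psi$ thus has rank at most the load. So the load is at least the number of singular values exceeding $\epsilon$ in that block of $g(P)$.

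*Proof of Theorem 3(b).* Suppose $g$ has no limit at $\lambda_*$. For some $c>0$, there are pairs $\lambda,\mu$ of positive numbers different from $\lambda_*$, tending to $\lambda_*$, with $|g(\lambda)-g(\mu)|\ge c$.

Call distinct positive numbers $\lambda_1,\mu_1,\dots,\lambda_n,\mu_n$, all different from $\lambda_*$, a *configuration* if

$$v_j^2:=\frac{\prod_k(\mu_k-\lambda_j)}{\prod_{k\ne j}(\lambda_k-\lambda_j)}>0\qquad\text{for all }j.$$

Put $A=\operatorname{diag}(\lambda_j)$ and $B=A+vv^T$. The partial fraction identity

$$\prod_k\frac{\mu_k-z}{\lambda_k-z}=1+\sum_j\frac{v_j^2}{\lambda_j-z}$$

shows that $B$ has the eigenvalues $\mu_i$, with eigenvectors $\big(v_j/(\mu_i-\lambda_j)\big)_j$.

Starting from the empty configuration, append pairs $\lambda,\mu$ as above, one at a time. At each step,

$$v_{n+1}^2=(\mu-\lambda)\prod_{k\le n}\frac{\mu_k-\lambda}{\lambda_k-\lambda}.$$

The product has a nonzero limit as the pair tends to $\lambda_*$, so one ordering of the pair makes this positive. Each old $v_j^2$ is multiplied by $(\mu-\lambda_j)/(\lambda-\lambda_j)$.

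If $\lambda_*<\infty$, these factors tend to one and $v_{n+1}\to0$. If $\lambda_*=\infty$, they all equal $(1+o(1))\mu/\lambda$, while the new coordinate of each old eigenvector has square $O(\mu/\lambda^2)$. In both cases, the old normalized eigenvectors converge to their previous values, padded by zero. By orthogonality, the new eigenvector converges, up to sign, to the last coordinate vector.

Since $g$ is bounded, the new matrix $g(B)-g(A)$ is within $o(1)$ of the direct sum of the old one and $g(\mu)-g(\lambda)$. By induction, for every $n$ there is a configuration for which all $n$ singular values of $g(B)-g(A)$ exceed $c/2$.

The vector $v$ is cyclic for $A$. The Lanczos process, with suitable signs, therefore gives an orthonormal basis starting with $v/\|v\|$ in which $A$ is a tridiagonal matrix $P_0$ with negative off-diagonal entries. Put $H=\frac12\|v\|^2e_1e_1^T$. The matrix

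$$P=\begin{pmatrix}P_0+H&-H\\-H&P_0+H\end{pmatrix}$$

is admissible for a path with $2n$ nodes. It acts as $P_0$ on vectors $(x,x)$ and as $P_0+2H$ on vectors $(x,-x)$. The off-diagonal block of $g(P)$ is thus orthogonally similar to $\frac12(g(A)-g(B))$. Hence $\Lambda(g,c/4)\ge n$ for every $n$. ∎

*Proof of Proposition 4.* Fix $n$ and $0<h<1/\sqrt n$. For $1\le i\le n$, put $I_i=[2i/\sqrt n,\ 2i/\sqrt n+h]$. On a long path of integers centered at zero, let $u_i^\pm$ be the normalized indicator of the nodes in $\pm\sqrt t\,I_i$.

Let the length of the path, and then $t$, tend to infinity. The local central limit theorem gives

$$\langle u_i^+,\mathrm e^{-t\mathcal L}u_j^-\rangle\longrightarrow\frac1{h\sqrt{4\pi}}\int_{I_i}\!\int_{I_j}\mathrm e^{-(x+y)^2/4}\,dy\,dx=\frac h{\sqrt{4\pi}}\big(H_{ij}+O(h)\big),$$

where $H_{ij}=\mathrm e^{-(i+j)^2/n}$.

Up to diagonal factors with entries $\mathrm e^{-O(n)}$, the matrix $H$ is the Vandermonde matrix with nodes $z_i=\mathrm e^{-2i/n}$. These nodes satisfy $|z_i-z_j|\ge2\mathrm e^{-2}|i-j|/n$. By Lagrange interpolation, the entries of the inverse Vandermonde matrix are at most

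$$\max_i\frac{2^{n-1}}{\prod_{j\ne i}|z_i-z_j|}\le\max_i\frac{\mathrm e^{O(n)}\,n^{n-1}}{(i-1)!\,(n-i)!}=\mathrm e^{O(n)}.$$

Thus $\|H^{-1}\|\le\mathrm e^{O(n)}$. Take $h=\mathrm e^{-Cn}$ with $C$ a large constant. The $u_i^+$ are orthonormal, as are the $u_j^-$. The off-diagonal block of $\mathrm e^{-t\mathcal L}$ therefore has $n$ singular values that are at least $\mathrm e^{-O(n)}$, and the cut argument completes the proof. ∎
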